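\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Bbf}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Acal}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}

\title{A Short Proof of the Uniform Bound on the Operator Norm\\ of Sub-Gaussian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X(\beta)$ be an $N\times T$ matrix whose rows are moving averages of independent sub-Gaussian processes indexed by a metric space $(\Bbf,d)$. Franguridi and Moon proved that $\E\sup_{\beta\in\Bbf}\|X(\beta)\|\le CK\big(\sqrt{\max(N,T)}+\gamma_2(\Bbf,d)\big)$, where $K$ is the sub-Gaussian constant and $\gamma_2$ is Talagrand's functional. We give a short, self-contained proof with explicit constants. It consists of a Gaussian average, which controls a single matrix, and one telescoping sum in $\beta$, started at level $\log_2\max(N,T)$. It invokes no chaining theorem and needs no covering numbers, entropy integrals or product spaces.
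\end{abstract}

\section{Introduction}

The size of the largest singular value is among the basic questions of random matrix theory. For an $N\times T$ matrix $X$ with iid entries, \citet{Geman1980} found the limit of the normalized operator norm under moment conditions. \citet{Latala2005} showed that independent centered entries with bounded fourth moments suffice for $\E\|X\|=O(\sqrt{\max(N,T)})$, and \citet{MoonWeidner2017} obtained the same rate, in probability, for weakly dependent panels. For sub-Gaussian entries, the textbook argument covers two unit spheres by finite nets \citep[Theorem 4.4.5]{Vershynin2018}.

\citet[Theorem 2]{FM} made this bound uniform over a parameter $\beta$ in a metric space $(\Bbf,d)$, at the additive cost of Talagrand's functional $\gamma_2(\Bbf,d)$. Their proof, the only one we know of, treats the bilinear form of the innovation matrix as a process on the product of $\Bbf$ and two spheres. It has five ingredients: an increment estimate for that process, the generic chaining theorem \citep{Talagrand2005}, a bound for $\gamma_2$ of a product space, the comparison of $\gamma_2$ with Dudley's integral, and the entropy of the sphere.

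In this paper we prove their theorem from the definitions, by working with whole matrices. Write $n=\max(N,T)$. The obstacle is that a matrix increment between parameters $a$ and $b$ may have norm of order $\sqrt n\,d(a,b)$. Chaining for vector-valued processes therefore gives the product $\sqrt n\,\gamma_2$ where a sum is wanted. At the level of exponential moments, however, the dimension costs only a factor $2^n$. Level $k$ of a chain already pays for $2^{2^k}$ points, so this factor is harmless once $2^k\ge n$. We start the chain at the first such level.

The devices we combine have earlier sources. Starting a chain above level zero is how \citet[Theorem 3.2]{Dirksen2015} bounds the $p$-th moment of a supremum, and he credits a related procedure to Lata{\l}a. Here the dimension takes the role of $p$. The Gaussian average that controls the length of a sub-Gaussian vector is used by \citet{HKZ2012}. \citet{LPC2025} bound the operator norm of one matrix without nets, by averaging over spheres and applying an inequality for Bessel functions. Our Lemma~\ref{L:one} is a Gaussian variant of their estimate, with worse constants and only elementary integrals. Dominating all increments by one integrable quantity is in the spirit of \citet{GRR1970}. The treatment of serial dependence is that of \citet{FM}.

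Section~\ref{S:bound} contains the entire proof, and Section~\ref{S:conclusion} concludes. The appendix verifies a side remark that the proof does not use. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $A'$ for the transpose of $A$.

\section{Uniform bound on the operator norm}\label{S:bound}

\subsection{Exponential moment bound}

The \emph{Orlicz norm} of a random variable $Y$ is
\[
\|Y\|_{\psi_2}=\inf\{K>0:\ \E e^{Y^2/K^2}\le 2\}.
\]
Since $1+x\le e^x$, we have $\E Y^2\le\|Y\|_{\psi_2}^2$. We also need the standard fact that, if $\E Y=0$ and $\|Y\|_{\psi_2}\le1$, then
\begin{equation}\label{E:mgf}
\E e^{sY}\le e^{s^2}\quad\text{for all } s\in\R.
\end{equation}
Indeed, Taylor's formula and the inequalities $|sY|\le(s^2+Y^2)/2$ and $xe^{x/2}\le e^x-1$ for $x\ge0$ give
\[
e^{sY}-1-sY\le s^2Y^2e^{|sY|}\le(e^{s^2}-1)(e^{Y^2}-1),
\]
and \eqref{E:mgf} follows by taking expectations.

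Call a random $N\times T$ matrix \emph{normalized} if its entries are independent, have mean zero, and have Orlicz norm at most $1$.

\begin{lem}\label{L:one}
Every normalized matrix $A$ satisfies $\E\exp(\|A\|^2/16)\le 2^{(N+T)/2}$.
\end{lem}

\begin{proof}
Let $g\in\R^N$ and $h\in\R^T$ be standard Gaussian vectors independent of $A$. Recall that $\E e^{g'y}=e^{|y|^2/2}$ for fixed $y$, that $\E e^{|g|^2/4}=2^{N/2}$, and likewise for $h$. For a fixed unit vector $v\in\R^T$,
\begin{equation}\label{E:vector}
\E e^{|Av|^2/8}=\E e^{g'Av/2}\le\E e^{|g|^2/4}=2^{N/2},
\end{equation}
where the inequality is \eqref{E:mgf}, applied to each entry of $A$ conditionally on $g$.

Now fix $A$, choose a unit vector $u$ with $|A'u|=\|A\|$, and put $\hat h=h/|h|$. Since $u'Ah\le|h|\,|A\hat h|$ and $xy\le x^2/4+y^2$,
\[
e^{\|A\|^2/16}=\E_h\,e^{u'Ah/\sqrt8}\le\E_h\Big[e^{|h|^2/4}\,e^{|A\hat h|^2/8}\Big].
\]
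Integrate the last expression first over $A$, using \eqref{E:vector}, and then over $h$. The result is at most $2^{N/2}\,2^{T/2}$.
\end{proof}

\subsection{The main result}

Let $(\Bbf,d)$ be a metric or pseudometric space. A sequence $B_0\subset B_1\subset\dots\subset\Bbf$ is \emph{admissible} if $B_0$ has one element and each $B_k$ has at most $2^{2^k}$ elements. \emph{Talagrand's functional} is
\[
\gamma_2(\Bbf,d)=\inf_{(B_k)\text{ admissible}}\ \sup_{\beta\in\Bbf}\ \sum_{k\ge0}2^{k/2}d(\beta,B_k).
\]
The hypotheses on $X(\beta)=(x_{it}(\beta))$ are those of \citet{FM}.

\begin{assum}\label{A:space}
The space $(\Bbf,d)$ is separable.
\end{assum}

\begin{assum}\label{A:MA}
We have $x_{it}(\beta)=\sum_{\tau\ge0}\psi_{i\tau}(\beta)\,\varepsilon_{i,t-\tau}(\beta)$, with deterministic coefficients that satisfy $|\psi_{i\tau}(\beta)|\le\theta_\tau$ for all $i$ and $\beta$, where $D:=\sum_{\tau\ge0}\theta_\tau<\infty$.
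\end{assum}

\begin{assum}\label{A:level}
The processes $\varepsilon_{it}(\cdot)$, $(i,t)\in\N\times\Z$, are independent and centered. For some $K_1>0$, $\|\varepsilon_{it}(\beta)\|_{\psi_2}\le K_1$ for all $i,t$ and $\beta$.
\end{assum}

\begin{assum}\label{A:incr}
These processes are separable. For some $K_2>0$, $\|\varepsilon_{it}(a)-\varepsilon_{it}(b)\|_{\psi_2}\le K_2\,d(a,b)$ for all $i,t$ and all $a,b\in\Bbf$.
\end{assum}

Let $\Xi_{-\tau}(\beta)$ be the $N\times T$ matrix with entries $\varepsilon_{i,t-\tau}(\beta)$. As in the original proof, where it justifies passing to finite index sets, separability is understood to hold jointly for the entries. Thus $\sup_\beta\|\Xi_{-\tau}(\beta)\|$ almost surely equals the supremum over a fixed countable subset of $\Bbf$. This is all we use it for.

By Assumption~\ref{A:MA}, $X(\beta)=\sum_{\tau\ge0}\diag(\psi_{1\tau}(\beta),\dots,\psi_{N\tau}(\beta))\,\Xi_{-\tau}(\beta)$. Hence\footnote{No regularity in $\beta$ is imposed on the coefficients. If the left side of \eqref{E:MA} is not measurable, its expectation and tail probabilities are read as outer ones.}
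\begin{equation}\label{E:MA}
\sup_{\beta\in\Bbf}\|X(\beta)\|\le\sum_{\tau\ge0}\theta_\tau\sup_{\beta\in\Bbf}\|\Xi_{-\tau}(\beta)\|,
\end{equation}
and it suffices to study $\Xi=\Xi_{-\tau}$ for one fixed $\tau$.

We may suppose that $\gamma_2(\Bbf,d)<\infty$. Take any $n\ge\max(N,T)$, let $m\ge0$ be the integer with $n\le2^m<2n$, and fix an admissible sequence with
\[
\Gamma:=\sup_{\beta\in\Bbf}\sum_{k\ge m}2^{k/2}d(\beta,B_k)<\infty.
\]

\begin{lem}\label{L:chain}
Under Assumptions~\ref{A:level} and~\ref{A:incr}, there is a random variable $S\ge0$, not depending on $\beta$, such that $\E S\le e^{-n}$ and, for each $\beta\in\Bbf$, almost surely
\begin{equation}\label{E:chain}
\|\Xi(\beta)\|\le(8+S)\Big(K_1\sqrt{2n}+(1+\sqrt2)K_2\Gamma\Big).
\end{equation}
\end{lem}

\begin{proof}
Consider the following families of normalized matrices:
\[
\Acal_m=\Big\{\frac{\Xi(a)}{K_1}:\ a\in B_m\Big\},\qquad
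\Acal_k=\Big\{\frac{\Xi(a)-\Xi(b)}{K_2\,d(a,b)}:\ a,b\in B_k,\ d(a,b)>0\Big\}\quad(k>m).
\]
Define
\[
S=\sum_{k\ge m}\ \sum_{A\in\Acal_k}\exp\big(\|A\|^2/16-4\cdot2^k\big).
\]
The family $\Acal_k$ has at most $4^{2^k}$ members, and each satisfies $\E\exp(\|A\|^2/16)\le2^n\le2^{2^k}$ by Lemma~\ref{L:one}. As $8e^{-4}<1/(2e)$,
\[
\E S\le\sum_{k\ge m}(8e^{-4})^{2^k}\le e^{-n}\sum_{k\ge m}2^{-2^k}\le e^{-n}.
\]
Since $x\le e^x$, each exponent in the definition of $S$ is at most $S$. Therefore
\begin{equation}\label{E:links}
\|A\|\le\sqrt{64\cdot2^k+16S}\le2^{k/2}(8+S)\quad\text{for all } k\ge m \text{ and } A\in\Acal_k.
\end{equation}

Fix $\beta$ and let $\beta_k$ be a point of $B_k$ nearest to it. For each entry,
\[
\E\sum_{k\ge m}\big(\varepsilon_{it}(\beta_k)-\varepsilon_{it}(\beta)\big)^2\le K_2^2\,\Gamma^2\sum_{k\ge m}2^{-k}<\infty,
\]
so $\Xi(\beta_k)\to\Xi(\beta)$ almost surely. Increments between points at distance zero vanish almost surely. Telescoping and applying \eqref{E:links}, we obtain, almost surely,
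\[
\|\Xi(\beta)\|\le\|\Xi(\beta_m)\|+\sum_{k>m}\|\Xi(\beta_k)-\Xi(\beta_{k-1})\|
\le(8+S)\Big(K_12^{m/2}+K_2\sum_{k>m}2^{k/2}d(\beta_k,\beta_{k-1})\Big).
\]
Here $2^{m/2}\le\sqrt{2n}$. The last sum is at most $(1+\sqrt2)\Gamma$, because $d(\beta_k,\beta_{k-1})\le d(\beta,B_k)+d(\beta,B_{k-1})$.
\end{proof}

By separability, the right side of \eqref{E:chain} almost surely bounds $\sup_\beta\|\Xi(\beta)\|$. Since $\E(8+S)\le9$, its expectation is at most $13K_1\sqrt n+22K_2\Gamma$, whatever the value of $\tau$. The infimum of $\Gamma$ over admissible sequences is at most $\gamma_2(\Bbf,d)$. Taking $n=\max(N,T)$ and summing over $\tau$ in \eqref{E:MA} proves the theorem.

\begin{theorem}\label{T:main}
If Assumptions~\ref{A:space}--\ref{A:incr} hold, then
\[
\E\sup_{\beta\in\Bbf}\|X(\beta)\|\le D\Big(13\,K_1\sqrt{\max(N,T)}+22\,K_2\,\gamma_2(\Bbf,d)\Big).
\]
In particular, the left side is at most $CK\big(\sqrt{\max(N,T)}+\gamma_2(\Bbf,d)\big)$ with $K=\max(K_1,K_2)$ and $C=22D$.
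\end{theorem}

\noindent{\bf Remarks}
\begin{itemize}
\item[(i)] The last assertion is Theorem 2 of \citet{FM}, who likewise absorb $D$ into $C$. Rescaling the coefficients shows that this factor is necessary. The first assertion is somewhat more precise, as it separates $K_1$ from $K_2$. The proof also shows that the levels $k<m$ may be dropped from $\gamma_2$.

\item[(ii)] Each lemma corresponds to a special case of the theorem. When $\Bbf$ is a point, the theorem is the classical bound for one matrix. When $N=T=1$, it contains the generic chaining bound for a centered separable process $Z$ with $\|Z_a-Z_b\|_{\psi_2}\le K_2d(a,b)$. To see this, take $\varepsilon_{11}(\beta)=Z_\beta-Z_{b}$ for a fixed $b$, and $K_1=K_2\diam(\Bbf)\le2K_2\gamma_2(\Bbf,d)$. Any self-contained proof thus has to establish both facts. Here, joining them takes only the choice of $m$.

\item[(iii)] A tail bound needs no further chaining. For $r\ge0$, take $n=\max(N,T,r^2)$ and let $S_\tau$ be the variable of Lemma~\ref{L:chain} for the lag $\tau$. Markov's inequality gives $\Prb(\sum_\tau\theta_\tau S_\tau>D)\le e^{-n}$. Use \eqref{E:MA} and \eqref{E:chain}, and let $\Gamma$ decrease to its infimum. Then, with probability at least $1-e^{-r^2}$,
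\[
\sup_{\beta\in\Bbf}\|X(\beta)\|\le D\Big(13\,K_1\max\big(\sqrt N,\sqrt T,r\big)+22\,K_2\,\gamma_2(\Bbf,d)\Big).
\]
In contrast to Remark (i) of \citet{FM}, the coefficient of $r$ does not involve $\diam(\Bbf)$.

\item[(iv)] A reader who prefers to quote scalar generic chaining can skip Lemma~\ref{L:chain}. Let $n=\max(N,T)$ and $W(\beta)=\max\{\|\Xi(\beta)\|,\,6K_1\sqrt n\}$. Appendix~\ref{App} deduces from Lemma~\ref{L:one} that
\begin{equation}\label{E:floor}
\|W(a)-W(b)\|_{\psi_2}\le6K_2\,d(a,b),
\end{equation}
with no dependence on the dimension. For any such process, centered or not, generic chaining bounds $\E\sup_\beta|W(\beta)-W(b)|$ by an absolute multiple of $K_2\gamma_2(\Bbf,d)$ \citep[Theorem 3.2]{Dirksen2015}. Lemma~\ref{L:one} and Jensen's inequality give $\E W(b)\le10K_1\sqrt n$. The theorem follows again, with other constants.
\end{itemize}

\section{Conclusion}\label{S:conclusion}

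The uniform bound of Franguridi and Moon follows from one exponential moment and one telescoping sum. The dimensions of the matrix enter only through the factor $2^{(N+T)/2}$ in Lemma~\ref{L:one}, which sets the level at which the sum begins. This explains why the dimension and the complexity of the parameter space contribute additively.

\appendix

\section{Proof of inequality \eqref{E:floor}}\label{App}

If $d(a,b)=0$, then $W(a)=W(b)$ almost surely. Otherwise the matrix $A=(\Xi(a)-\Xi(b))/(K_2d(a,b))$ is normalized, and $Y=(W(a)-W(b))/(6K_2d(a,b))$ satisfies $|Y|\le\|A\|/6$. Moreover, $Y$ vanishes outside the event $F$ that $\|\Xi(a)\|$ or $\|\Xi(b)\|$ exceeds $6K_1\sqrt n$. By Lemma~\ref{L:one} and Markov's inequality, $\Prb(F)\le2^{n+1}e^{-9n/4}\le2^{-n}$. The Cauchy--Schwarz inequality and Lemma~\ref{L:one} now give
\[
\E\big(e^{Y^2}-1\big)\le\E\big[\mathbf 1_F\,e^{\|A\|^2/32}\big]\le(2^{-n}\cdot2^n)^{1/2}=1,
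\]
so $\|Y\|_{\psi_2}\le1$. \hfill$\blacksquare$

\end{document}
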